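# Signed Measures Break the Curse of Dimensionality in Categorical Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Categorical algorithms for multivariate distributional reinforcement learning place weights on a fixed set of atoms, and their known guarantees need exponentially many atoms in the reward dimension $d$. This work shows that the exponential cost is caused by requiring nonnegative weights. With random atoms, the signed categorical TD algorithm of Wiltzer, Farebrother, Gretton and Rowland reaches any fixed relative accuracy, on all MDPs at once, using a number of atoms polynomial in $d$ and linear in the horizon. For every dimension and accuracy, the exponent in this bound is optimal among all linear representations, up to a constant factor. Nonnegative weights need exponentially many atoms, and so do signed weights of bounded total variation. Finally, the same algorithm supports zero-shot prediction of the return distribution of every reward in the span of the cumulants, again with polynomially many atoms.

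## 1 Introduction

Distributional reinforcement learning estimates the law of an agent's return [BDM17, BDR23]. With vector-valued rewards, called cumulants, a single joint law determines the return distribution of every reward in their span. This is the basis of zero-shot risk-sensitive evaluation [ZCZ+21, WFG+24], which becomes more useful as the number $d$ of cumulants grows.

Wiltzer et al. [WFGR24] gave the first provably convergent TD algorithm for this setting. It projects Bellman targets onto a fixed set of atoms in maximum mean discrepancy (MMD). To make the projection affine, they allowed negative weights. They proved the same error bound with and without this relaxation, and the bound needs exponentially many atoms in $d$. They concluded that categorical methods scale poorly to many cumulants, and suggested particle methods for that regime.

We show that the relaxation changes the complexity of the problem. Consider the energy distance with exponent $\alpha\in(0,2)$, with returns scaled to the unit ball. Let $H$ be the effective horizon, let $\epsilon$ be the target error, and put $k=\lceil\epsilon^{-4/\alpha}\rceil$. Our main result is that the numbers of atoms needed with signed and with nonnegative weights satisfy
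$$\binom{d+k}{k}^{c}\le m^{\pm}\le H\binom{d+k}{k}^{C},\qquad m^{+}\ge (ck)^{d/2}.$$
At fixed accuracy, the first is polynomial in $d$ and the second is exponential. The previous upper bound for both was $(CH/\epsilon)^{2d/\alpha}$.

The algorithm is unchanged. Its atoms are drawn from one explicit distribution that depends only on $d$. The proof shows that a point mass can be imitated by a polynomial times a wide Gaussian density, in a way that nearly commutes with Bellman updates. We then show that the fixed point is much more accurate on smooth test functions than its MMD error suggests, which yields zero-shot guarantees for all rewards simultaneously.

## 2 Background

We consider a finite MDP with state space $\mathcal X$ and a fixed policy with transition kernel $P^\pi$. The discount factor is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. The cumulant $r:\mathcal X\to\mathbb B$ takes values in the Euclidean unit ball of $\mathbb R^d$. We fix $\alpha\in(0,2)$ and write $\beta=\gamma^{\alpha/2}$, so that $1/(1-\beta)\le 2H/\alpha$. The positive constants $c,C$ depend only on $\alpha$ and may change between occurrences.

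**Multivariate return distributions.** The normalized return from $X_0=x$ is $G^\pi(x)=(1-\gamma)\sum_t\gamma^tr(X_t)\in\mathbb B$, with law $\eta^\pi(x)$. The function $\eta^\pi$ is the fixed point of
$$(\mathcal T^\pi\eta)(x)=\mathbb E_{X'\sim P^\pi(\cdot\mid x)}\big[(b_{r(x)})_\#\eta(X')\big],\qquad b_r(z)=(1-\gamma)r+\gamma z.$$
After centering and scaling, the cumulant cube of [WFGR24] becomes $\mathcal Q=[-d^{-1/2},d^{-1/2}]^d\subset\mathbb B$. All errors below are therefore *relative to the size of the return space*.

**Energy distance.** Let $\kappa(y,z)=\frac12(|y|^\alpha+|z|^\alpha-|y-z|^\alpha)$, with reproducing kernel Hilbert space (RKHS) $\mathcal H$ [SSGF13]. We identify signed measures that have finite second moments with their embeddings in $\mathcal H$. Thus $\langle\mu,\mu'\rangle=\iint\kappa\,d\mu\,d\mu'$ and $\mathrm{MMD}(p,q)=\|p-q\|$. In particular, $\|\delta_z\|^2=|z|^\alpha$. For measures of total mass zero and any map $f(z)=a+tz$ with $t>0$,
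$$\langle\mu,\mu'\rangle=-\tfrac12\iint|y-z|^\alpha\,\mu(dy)\mu'(dz),\qquad \langle f_\#\mu,f_\#\mu'\rangle=t^\alpha\langle\mu,\mu'\rangle.\tag{1}$$
Hence $\mathcal T^\pi$ is a $\beta$-contraction in $\overline{\mathrm{MMD}}$, the supremum of the MMD over states.

**Signed categorical algorithms.** For a finite support $\Xi\subset\mathbb R^d$, let $\Pi$ be the MMD projection onto mass-1 signed measures on $\Xi$. If $0\in\Xi$, then $\Pi$ is the orthogonal projection onto $V_\Xi=\mathrm{span}\{\kappa(\xi,\cdot):\xi\in\Xi\}$, because the atom at $0$ absorbs the mass constraint. On a transition $(X,X')$, signed categorical TD with step size $a$ performs
$$\eta(X)\leftarrow(1-a)\,\eta(X)+a\,\Pi(b_{r(X)})_\#\eta(X').\tag{2}$$
Under standard step-size conditions, it converges almost surely to the fixed point $\eta^\pi_\Xi$ of $\Pi\mathcal T^\pi$ [WFGR24, Theorem 6]. We study
$$\mathrm{Err}(\Xi)=\sup\ \overline{\mathrm{MMD}}(\eta^\pi_\Xi,\eta^\pi),$$
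where the supremum is over all finite MDPs with discount $\gamma$ and cumulants in $\mathbb B$.

For cumulants in $\mathcal Q$ and a grid of $m$ atoms, the known error bound is $(1-\beta)^{-1}\big(2/(m^{1/d}-2)\big)^{\alpha/2}$, with either signed or nonnegative weights [WFGR24, Corollary 3 and Theorem 5]. Appendix A discusses further related work. All proofs are in Appendix B.

## 3 Signed Categorical Dynamic Programming with Random Atoms

**Random supports.** Let $g_i\sim N(0,I_d)$ and $U_i\sim\mathrm{Unif}(0,1)$ be independent, and define
$$\Xi_m=\{0,\xi_1,\dots,\xi_m\},\qquad \xi_i=\frac{g_i}{U_i\sqrt d}.$$
When $m$ is polynomial in $d$, most of the return space is far from every atom. The fixed point is accurate nonetheless.

**Theorem 1.** *For all integers $d,m,k\ge1$ and all $\gamma\in(0,1)$,*
$$\mathbb E\big[\mathrm{Err}(\Xi_m)^2\big]\le Ck^{-\alpha/2}+\frac Hm\binom{d+k}{k}^{C}.$$

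The supremum over MDPs is inside the expectation, so one draw of the atoms serves all of them.

The usual analysis of categorical methods multiplies a projection error by a power of $H$ [RBD+18]. Here that would force $k$ to grow with $H$, placing the horizon in the exponent of $d$. We use the following comparison principle instead.

**Proposition 1.** *Let $0\in\Xi$. Let $(\Phi_z)_{z\in\mathbb B}$ be a measurable family of mass-1 signed measures with $\sup_z\int(1+|y|^2)\,|\Phi_z|(dy)<\infty$. Suppose that for all $z,r\in\mathbb B$,*
$$\|\Phi_z-\delta_z\|\le\epsilon,\qquad \|(b_r)_\#\Phi_z-\Phi_{b_r(z)}\|\le(1-\beta)\epsilon,\tag{3}$$
*and $\mathrm{dist}(\Phi_z,V_\Xi)\le\tau$. Then $\mathrm{Err}(\Xi)\le2\epsilon+\tau/\sqrt{1-\beta}$.*

The horizon amplifies only $\tau$. For the family in the next lemma, $\tau$ decreases at the Monte Carlo rate.

**Lemma 1.** *For all $d,k\ge1$, there is such a family satisfying (3) with $\epsilon=Ck^{-\alpha/4}$ and*
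$$\mathbb E\sup_{z\in\mathbb B}\mathrm{dist}(\Phi_z,V_{\Xi_m})^2\le\frac1m\binom{d+k}k^C.$$

Theorem 1 follows by substituting Lemma 1 into Proposition 1.

## 4 Limits of Fixed Representations

A one-state MDP with cumulant $z$ has return distribution $\delta_z$. Any representation fixed before the MDP is seen must therefore approximate every point mass in $\mathcal Q$.

**Linear representations.** Our first lower bound allows arbitrary basis measures and any learning rule.

**Theorem 2.** *Let $\mathcal L$ be an affine space of mass-1 signed measures, of dimension less than $m$, and let $k\ge1$ be an integer. If every $\delta_z$ with $z\in\mathcal Q$ is within MMD $ck^{-\alpha/4}$ of $\mathcal L$, then $m\ge\binom{d+k}{k}^{1/2}$.*

**The role of negative mass.** The next result shows that Theorem 1 depends on large cancellations between weights.

**Theorem 3.** *Let $\Xi\subset\mathbb R^d$ be any set of $m$ points.*

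1. *There is $z\in\mathcal Q$ such that every probability measure $p$ on $\Xi$ satisfies*
$$\mathrm{MMD}^2(p,\delta_z)\ge(1-2^{\alpha/2-1})(3m^{1/d})^{-\alpha}.$$
2. *If $2\log(4m)\le d$, there is $z\in\mathcal Q$ with the following property. For every integer $k\ge1$, every mass-1 signed measure on $\Xi$ within MMD $ck^{-\alpha/4}$ of $\delta_z$ has total variation at least $\frac14\big(d/(2\log 4m)\big)^{k/2}$.*

In particular, projecting $\eta^\pi_\Xi$ back onto probability measures on $\Xi$ incurs a constant worst-case error unless $m$ is exponential in $d$.

Let $m^\pm$ and $m^+$ be the least support sizes for which signed and nonnegative categorical dynamic programming have error at most $\epsilon$ on all MDPs with cumulants in $\mathcal Q$.

**Corollary 1.** *For all $d$ and $\gamma$, all $\epsilon\le c$, and $k=\lceil\epsilon^{-4/\alpha}\rceil$,*
$$\binom{d+k}{k}^{c}\le m^{\pm}\le H\binom{d+k}{k}^{C},\qquad m^{+}\ge(ck)^{d/2}.$$

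The corollary also covers errors that shrink with $d$. For example, with $\gamma$ fixed, a small constant *absolute* error on the cube $[0,1]^d$ corresponds to $k\asymp d$. Then $m^\pm=e^{\Theta(d)}$, while $m^+\ge d^{\Omega(d)}$.

## 5 Zero-Shot Evaluation

For a unit vector $w$, the scalar reward $w\cdot r$ has return $w\cdot G^\pi(x)$. By Theorem 3, the learned measure can be far from a probability measure, so it is not evident that it yields useful predictions for these returns. We show that it does.

**Theorem 4.** *Let $j\ge2$ be an integer and let $m\ge\big(H(d+j)^j\big)^C$. There is an explicit read-out that maps $\eta^\pi_{\Xi_m}(x)$ and a unit vector $w$ to a probability measure $\widehat\eta_w(x)$ on $\mathbb R$, such that*
$$\mathbb E\ \sup\ W_1\big(\widehat\eta_w(x),\ \mathrm{Law}(w\cdot G^\pi(x))\big)\le C/j.$$
*The supremum is over all MDPs, states and unit vectors. The read-out computes $2j+1$ integrals against $\eta^\pi_{\Xi_m}(x)$ and solves a linear program of size polynomial in $j$.*

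The proof uses smooth test functions. For $g\sim N(0,I_d)$, define $\psi$ and $\chi$ by
$$\psi(|z|^2)=\mathbb E\,|z+g/\sqrt d|^\alpha,\qquad \chi(u)=\psi(u)-2^\alpha\psi(u/4).$$
On these functions, the error is exponentially small in the exponent of $d$ that we can afford.

**Lemma 2.** *Let $a\ge1$, $R\ge2(a+1)$, and let $n\ge1$ be an integer. With the supremum over all MDPs, states and $|y|\le a$,*
$$\mathbb E\sup\left|\int\chi\Big(\frac{|z-y|^2}{R^2}\Big)\big(\eta^\pi_{\Xi_m}(x)-\eta^\pi(x)\big)(dz)\right|\le CH^{3/2}\left[\Big(\frac{2(a+1)}R\Big)^{n+1}+\frac{(d+1)^{n+1}}{m^{\alpha/4}}\right].$$

No read-out can avoid an exponential dependence on $j$ in high dimension.

**Proposition 2.** *Let $n\le d$ and $|\Xi|\le2^{n-1}$. There are two MDPs with the same fixed point $\eta^\pi_\Xi$, a state $x_0$ and a unit vector $w$, such that the two laws of $w\cdot G^\pi(x_0)$ are at $W_1$-distance at least $\gamma/n$.*

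## 6 Signed Categorical TD-Learning

Large signed weights might be expected to make learning noisy. In MMD they do not: a standard argument [BRS18] gives a sample bound that depends on neither $m$ nor $d$.

**Proposition 3.** *Suppose $0\in\Xi$ and $\mathrm{Err}(\Xi)\le\epsilon\le1$. Run (2) from $\eta\equiv\delta_0$ with $a=(1-\beta)\epsilon^2/64$, on independent transitions whose first states follow a stationary distribution $\mu$ of $P^\pi$. If $T\ge512|\mathcal X|/((1-\beta)^2\epsilon^4)$, the average $\bar\eta$ of the first $T$ iterates satisfies*
$$\mathbb E\sum_x\mu(x)\,\mathrm{MMD}^2(\bar\eta(x),\eta^\pi(x))\le4\epsilon^2.$$

After one Gram matrix inversion, each update takes $O(m^2)$ kernel evaluations and arithmetic operations. With Theorem 1, the total number of operations is polynomial in $d$, $H$ and $|\mathcal X|$ at every fixed accuracy.

## 7 Conclusion

Signed measures were introduced into multivariate distributional RL to make a convergence proof possible. We have shown that they also reduce the number of atoms from exponential to polynomial in the reward dimension, and that random atoms achieve the best possible exponent up to a constant.

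The degree of the polynomial grows with $1/\epsilon$, as Theorem 2 shows it must. We have not optimized constants or studied finite-precision effects. The lower bounds do not apply to supports adapted to the MDP, such as moving particles.

## Appendix A: Extended Discussion of Related Work

**Multivariate distributional RL.** Signed weights appear in scalar distributional RL in [BRCM19]. The algorithm studied here, its contraction property and its convergence are due to [WFGR24]. Finite-iteration bounds for it are developed in [KH26]; Proposition 3 is included only to make our complexity statement self-contained. Other recent approaches use sliced divergences [DT26], score-guided particles [HK26] and kernel mean embeddings [MZZ26]. We know of no earlier subexponential bound for a fixed support.

**Kernel approximation.** In high dimension, about $d^k$ random kernel centers can fit polynomials of degree $k$ and little more [GMMM21]. This is the static phenomenon behind Theorems 1 and 2. Our results concern Bellman fixed points, and hold uniformly in the target, dimension, accuracy and horizon. Quadrature with random nodes and signed weights is analyzed in [Bac17]. Positive weights can perform well when the nodes are sampled from the target [HOL22], which is not possible with a support fixed in advance. Theorem 2 and Proposition 2 use near-orthogonality arguments in the style of [Bar93].

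**Analysis techniques.** The Pythagorean step in Proposition 1 follows [RBD+18]. Lemma 2 adapts the Aubin–Nitsche duality argument for finite elements [Cia78]. The last step of Theorem 4 is moment matching [KV17, MMRS25], applied to scalar returns in [arX26]. Moments satisfy exact Bellman equations [Sob82, RDK+19], so zero-shot predictions could also be obtained by tracking all mixed moments directly. Theorem 4 shows that the MMD algorithm retains this information without any moment constraints.

## Appendix B: Proofs

### B.1 Random Atoms: Section 3

**Proof of Proposition 1.** Define $\tilde\eta(x)=\int\Phi_z\,\eta^\pi(x)(dz)$. By convexity, $\|\tilde\eta(x)-\eta^\pi(x)\|\le\epsilon$ and $\mathrm{dist}(\tilde\eta(x),V_\Xi)\le\tau$. Let $G'$ be the return from the successor of $x$. The Bellman equation gives
$$\mathcal T^\pi\tilde\eta(x)-\tilde\eta(x)=\mathbb E\big[(b_{r(x)})_\#\Phi_{G'}-\Phi_{b_{r(x)}(G')}\big],$$
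which has norm at most $(1-\beta)\epsilon$.

Put $\Delta=\overline{\mathrm{MMD}}(\eta^\pi_\Xi,\tilde\eta)$. By orthogonality,
$$\|\eta^\pi_\Xi(x)-\tilde\eta(x)\|^2\le\|\Pi(\mathcal T^\pi\eta^\pi_\Xi(x)-\tilde\eta(x))\|^2+\tau^2\le(\beta\Delta+(1-\beta)\epsilon)^2+\tau^2.$$
Thus $\Delta^2\le\beta\Delta^2+(1-\beta)\epsilon^2+\tau^2$, so $\Delta\le\epsilon+\tau/\sqrt{1-\beta}$. The triangle inequality finishes the proof. ∎

**Fourier representation.** Write $\hat\mu(\omega)=\int e^{i\omega\cdot z}\mu(dz)$ and $s=|\omega|/\sqrt d$. Let $\theta$ be uniform on the sphere of radius $\sqrt d$, and define a measure $\Lambda$ by
$$\int F\,d\Lambda=A_d\int_0^\infty\mathbb EF(s\theta)\frac{ds}{s^{1+\alpha}},\qquad A_d^{-1}=2\,\mathbb E|\theta_1|^\alpha\int_0^\infty\frac{1-\cos t}{t^{1+\alpha}}\,dt.$$
Then $|z|^\alpha=2\int(1-\cos(\omega\cdot z))\,d\Lambda$. By (1), every mass-zero $\mu$ satisfies $\|\mu\|=\|\hat\mu\|_\Lambda$, the norm in $L^2(\Lambda)$. Also $\|F(t\,\cdot)\|_\Lambda=t^{\alpha/2}\|F\|_\Lambda$.

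We have $\mathbb E\theta_1^2=1$ and $\mathbb E\theta_1^{2n}\le(2n-1)!!\le2^nn!$. Hölder's inequality with the fourth moment gives $\mathbb E|\theta_1|^\alpha\ge1/3$, so $A_d\le C$. For $n\ge1$, it follows that
$$\Big\|\frac{(\omega\cdot y)^n}{n!}e^{-R^2s^2/4}\Big\|_\Lambda^2\le C\frac{2^n|y|^{2n}}{n!}\Big(\frac2{R^2}\Big)^{n-\alpha/2}\Gamma\big(n-\tfrac\alpha2\big)\le CR^\alpha\Big(\frac{2|y|}R\Big)^{2n}.\tag{4}$$

**Hermite expansions.** Let $N_{y,R}=N(y,R^2I_d/d)$ and $N_R=N_{0,R}$, so that $\hat N_R=e^{-R^2s^2/2}$. Let $(h_J)_{J\in\mathbb N^d}$ be the orthonormal Hermite polynomials for $N_R$. For $p=\sum_Jp_Jh_J\in L^2(N_R)$ and $\lambda>1$, put $|p|_\lambda^2=\sum_J\lambda^{|J|}p_J^2$.

The Hermite generating function gives the Bargmann transform [Bar61]
$$F(\zeta):=e^{-\zeta\cdot\zeta/2}\,\widehat{pN_R}(-i\sqrt d\,\zeta/R)=\sum_Jp_J\frac{\zeta^J}{\sqrt{J!}},\qquad\zeta\in\mathbb C^d,$$
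where the dot product is bilinear. By orthogonality of monomials,
$$|p|_\lambda^2=(\pi\lambda)^{-d}\int_{\mathbb C^d}|F(\zeta)|^2e^{-|\zeta|^2/\lambda}\,d\zeta.\tag{5}$$

**Lemma 3.** *For $R\ge1$ and $\lambda>1$, let $Z_{R,\lambda}=\sup_{|p|_\lambda\le1}\mathrm{dist}(pN_R,V_{\Xi_m})$. Then $Z_{R,\lambda}\le R^{\alpha/2}$, and*
$$\mathbb EZ_{R,\lambda}^2\le\frac{2(d+1)R^{1+\alpha}}m\,(1-1/\lambda)^{-d-1}.$$

*Proof.* We have $\|pN_R\|\le\int|p(\xi)|\,|\xi|^{\alpha/2}N_R(d\xi)\le R^{\alpha/2}\|p\|_{L^2(N_R)}$. This gives the first claim, and shows that Hermite expansions converge in $\mathcal H$. By Cauchy–Schwarz,
$$Z_{R,\lambda}^2\le\sum_J\lambda^{-|J|}\,\mathrm{dist}(h_JN_R,V_{\Xi_m})^2.$$

The atoms have law $\nu=\int_1^\infty N_u\,u^{-2}du$. For $u\ge R$, the densities satisfy $N_u\ge(R/u)^dN_R$. Integrating over $u\ge R$ gives $dN_R/d\nu\le(d+1)R$.

The element $\frac1m\sum_ih_J(\xi_i)\frac{dN_R}{d\nu}(\xi_i)\,\delta_{\xi_i}$ of $V_{\Xi_m}$ is an unbiased estimate of $h_JN_R$. Its variance is at most
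$$\frac{(d+1)R}m\int h_J^2|\xi|^\alpha\,dN_R\le\frac{(d+1)R^{1+\alpha}}m\Big(1+\frac{2|J|}d\Big),$$
by Jensen's inequality and the identity $\int h_J^2|\xi|^2dN_R=R^2(1+2|J|/d)$. Finally,
$$\sum_J\lambda^{-|J|}\Big(1+\frac{2|J|}d\Big)=(1-1/\lambda)^{-d}\,\frac{\lambda+1}{\lambda-1}\le2(1-1/\lambda)^{-d-1}.\qquad∎$$

**Proof of Lemma 1.**

*Step 1: construction.* Put $q=\min(k,d)$ and $\vartheta=q/k$. Let $n=k$ if $k\le d$, and $n=\infty$ otherwise. Define
$$\exp_n(t)=\sum_{l\le n}\frac{t^l}{l!},\qquad \sigma(u)=e^{-u}\sum_{l<q}\Big(1-\frac lq\Big)\frac{u^l}{l!},\qquad S(s)=\sigma(72\vartheta s^2),$$
and let
$$\hat\Phi_z(\omega)=S(s)\exp_n(i\omega\cdot z).$$
This is the Fourier transform of a real signed measure of mass one. It is a polynomial times $N_{12}$ if $k\le d$, and a polynomial times $N_{z,12\sqrt\vartheta}$ otherwise. In both cases the integrability condition of Proposition 1 holds, and $\Phi_z=p_zN_{12}$ for some $p_z\in L^2(N_{12})$.

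Write
$$\hat\Phi_z(\omega)=e^{i\omega\cdot z}S(s)\big(1-D(\omega\cdot z)\big),\qquad D(t)=1-e^{-it}\exp_n(it).$$
If $k>d$, then $D=0$. Otherwise $D(0)=0$ and $|D'(t)|=|t|^k/k!$.

*Step 2: estimates on $S$ and $D$.* Let $M$ be Poisson with mean $u$. Then
$$\sigma(u)=\mathbb E(1-M/q)_+,\qquad\sigma'(u)=-\mathbb P(M<q)/q,\qquad\mathbb P(M<q)\le2^q\,\mathbb E2^{-M}=2^qe^{-u/2}.$$
It follows that $0\le1-\sigma(u)\le\min(1,u/q)$. Treating $u\le4q$ and $u>4q$ separately also gives $|u\sigma'(u)|\le4\min(1,u/q)$. At $u=72\vartheta s^2$ we have $u/q=72s^2/k$, so
$$\|1-S\|_\Lambda+\|sS'\|_\Lambda\le C\|\min(1,s^2/k)\|_\Lambda\le Ck^{-\alpha/4}.\tag{6}$$

If $k\le d$, the Poisson bound gives $S+|sS'|\le C2^ke^{-16s^2}$. For $y,r\in\mathbb B$, both $|D(\omega\cdot y)|$ and $|D'(\omega\cdot y)\,\omega\cdot r|$ are at most $(|\omega\cdot y|^{k+1}+|\omega\cdot r|^{k+1})/k!$. Applying (4) with $R=8$ yields
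$$\big\|(S+|sS'|)\big(|D(\omega\cdot y)|+|D'(\omega\cdot y)\,\omega\cdot r|\big)\big\|_\Lambda\le C(k+1)2^k4^{-k}\le Ck^{-\alpha/4}.\tag{7}$$
If $k>d$, the left side vanishes.

*Step 3: verification of (3).* By (6) and (7),
$$\|\Phi_z-\delta_z\|\le\|1-S\|_\Lambda+\|S\,D(\omega\cdot z)\|_\Lambda\le Ck^{-\alpha/4}.$$
For $t\in[\gamma,1]$, put $z_t=\gamma z+(t-\gamma)r$ and $f_t(\omega)=S(ts)(1-D(\omega\cdot z_t))$. The Fourier transforms of $(b_r)_\#\Phi_z$ and $\Phi_{b_r(z)}$ are $e^{i\omega\cdot b_r(z)}f_\gamma$ and $e^{i\omega\cdot b_r(z)}f_1$, respectively.

The point $y=z_t/t$ lies in $\mathbb B$, and $\partial_tf_t(\omega)=t^{-1}\Psi_y(t\omega)$, where
$$\Psi_y(\omega)=sS'(s)\big(1-D(\omega\cdot y)\big)-S(s)D'(\omega\cdot y)\,\omega\cdot r.$$
By (6) and (7), $\|\Psi_y\|_\Lambda\le Ck^{-\alpha/4}$. Therefore
$$\|f_1-f_\gamma\|_\Lambda\le Ck^{-\alpha/4}\int_\gamma^1t^{\alpha/2-1}dt\le Ck^{-\alpha/4}(1-\beta).$$

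*Step 4: approximation by the atoms.* The Bargmann transform of $p_z$ is
$$F(\zeta)=e^{-(1-\vartheta)\zeta\cdot\zeta/2}\ \exp_n\!\Big(\frac{\sqrt d\,\zeta\cdot z}{12}\Big)\sum_{l<q}\Big(1-\frac lq\Big)\frac{(-\vartheta\,\zeta\cdot\zeta/2)^l}{l!}.$$
We use the inequality $\exp_l(x)\le t^{-l}e^{tx}$, valid for $x\ge0$ and $0<t\le1$.

Suppose $k\le d$. Take $\lambda=2d/k$ and $t=k^2/(8d^2)$. Then $|F(\zeta)|^2\le t^{-4k}\exp(2t|\zeta|^2+td)$. Since $2t\lambda=1/\lambda=k/(2d)\le1/2$, formula (5) gives
$$|p_z|_\lambda^2\le t^{-4k}e^{td}(1-2t\lambda)^{-d}\le(8d^2/k^2)^{4k}e^{2k},\qquad(1-1/\lambda)^{-d-1}\le2e^k.$$

Suppose $k>d$. Take $1/\lambda=1-\vartheta/4$ and $t=1/4$. For $\zeta=a+ib$ with $a,b\in\mathbb R^d$,
$$|F(\zeta)|^2e^{-|\zeta|^2/\lambda}\le16^d\exp\Big(-\frac{|a|^2}2-\frac{\vartheta|b|^2}2+\frac{\sqrt d\,a\cdot z}6\Big).$$
Gaussian integration in (5) gives
$$|p_z|_\lambda^2\le33^d(k/d)^{d/2},\qquad(1-1/\lambda)^{-d-1}=(4k/d)^{d+1}.$$

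The binomial coefficient $\binom{d+k}k$ is at least each of $(1+d/k)^k$, $(1+k/d)^d$ and $d+1$. In both cases, all these factors are therefore bounded by a fixed power of it. Since $\mathrm{dist}(\Phi_z,V_{\Xi_m})\le|p_z|_\lambda Z_{12,\lambda}$, Lemma 3 completes the proof of Lemma 1, and hence of Theorem 1. ∎

### B.2 Limits of Fixed Representations: Section 4

Let $\|\cdot\|_v$ be the RKHS norm of the Gaussian kernel $e^{-v|y-z|^2}$. By scaling, there is a constant $a_\alpha>0$ with $|z|^\alpha=2a_\alpha\int_0^\infty(1-e^{-v|z|^2})v^{-1-\alpha/2}dv$. By (1), every mass-zero $\mu$ satisfies
$$\|\mu\|^2=a_\alpha\int_0^\infty\|\mu\|_v^2\,v^{-1-\alpha/2}\,dv.\tag{8}$$

**Lemma 4.** *Let $K$ be a positive semidefinite kernel on $A\subseteq\mathcal Q$ with $K(z,z)=t>0$. Suppose $\iint K\,d\mu\,d\mu\le\|\mu\|^2$ for all finitely supported mass-zero $\mu$ on $A$. If every $\delta_z$ with $z\in A$ is within $\sqrt{t/2}$ of an affine space $\mathcal L$ of dimension less than $m$, then*
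$$m\ge\frac{t^2}{4\,\mathbb EK(Z,Z')^2}$$
*for any i.i.d. $Z,Z'$ in $A$.*

*Proof.* Write $K_z=K(z,\cdot)$. By hypothesis, $\delta_y-\delta_z\mapsto K_y-K_z$ extends to a linear contraction $U$ from $\mathcal H$ to the RKHS of $K$. Fix $z_0\in A$. The map $h\mapsto K_{z_0}+U(h-\delta_{z_0})$ sends $\delta_z$ to $K_z$, and sends $\mathcal L$ into a linear space of dimension at most $m$.

Let $P$ be the orthogonal projection onto that space. Then $\|PK_z\|^2\ge t/2$ for all $z\in A$. With $\Sigma=\mathbb E[K_Z\otimes K_Z]$,
$$t/2\le\mathrm{tr}(P\Sigma)\le\sqrt m\,\|\Sigma\|_{\mathrm{HS}}=\sqrt{m\,\mathbb EK(Z,Z')^2}.\qquad∎$$

**Proof of Theorem 2.** First suppose $d\ge18k$. Let $Z$ be uniform on the set $A$ of vertices of $\mathcal Q$, which are unit vectors. On $A$,
$$-\tfrac12|y-z|^\alpha=-2^{\alpha/2-1}+\sum_{l\ge1}b_l\,(y\cdot z)^l,\qquad b_l=2^{\alpha/2-1}\Big|\binom{\alpha/2}l\Big|\ge cl^{-1-\alpha/2}.$$
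Each $(y\cdot z)^l$ is a positive semidefinite kernel. Lemma 4 therefore applies to $K=\sum_{l\ge4k}b_l(y\cdot z)^l$, for which $t\ge ck^{-\alpha/2}$ and $|K|\le t|y\cdot z|^{4k}$. Since $\mathbb E(Z\cdot Z')^{2l}\le(2l-1)!!/d^l\le(l/d)^l$, we obtain
$$m\ge\frac14\Big(\frac d{4k}\Big)^{4k}\ge\Big(\frac{2ed}k\Big)^k\ge\binom{d+k}k.$$

Now suppose $d<18k$. Let $Z$ be uniform on $A=\mathcal Q$, put $v_0=416k$, and take
$$K(y,z)=a_\alpha\int_{v_0}^\infty e^{-v|y-z|^2}v^{-1-\alpha/2}\,dv.$$
By (8), Lemma 4 applies with $t=ck^{-\alpha/2}$. We have $0\le K\le te^{-v_0|y-z|^2}$, and $Z$ has density $(\sqrt d/2)^d$. Hence $\mathbb EK^2\le t^2(\pi d/(8v_0))^{d/2}$, and
$$m\ge\frac14\Big(\frac{2v_0}d\Big)^{d/2}\ge\Big(\frac{52k}d\Big)^{d/2}\ge\Big(\frac{e(d+k)}d\Big)^{d/2}\ge\binom{d+k}k^{1/2}.\qquad∎$$

**Proof of Theorem 3.** *Part 1.* Put $\rho=1/(3m^{1/d})$. The balls of radius $\rho$ around the atoms have total volume at most $m\rho^d(2\pi e/d)^{d/2}<(2/\sqrt d)^d$. So some $z\in\mathcal Q$ is at distance at least $\rho$ from $\Xi$.

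Testing against the unit-norm function $e^{-v|\cdot-z|^2}$ gives $\|p-\delta_z\|_v\ge1-e^{-v\rho^2}$. Substitute this in (8) and use $(1-e^{-x})^2=2(1-e^{-x})-(1-e^{-2x})$. The result is $\|p-\delta_z\|^2\ge(1-2^{\alpha/2-1})\rho^\alpha$.

*Part 2.* Put $t=\sqrt{2\log(4m)/d}\le1$. By Hoeffding's inequality and a union bound, some vertex $z$ of $\mathcal Q$ satisfies $|\xi\cdot z|\le t|\xi|$ for all $\xi\in\Xi$. For $v\ge2k$, let
$$f_v(y)=e^{-v|y|^2-v}\sum_{l\ge k}\frac{(2v\,y\cdot z)^l}{l!}.$$
This is the tail of the orthogonal expansion of $e^{-v|y-z|^2}$ by degree in the Gaussian RKHS, so $\|f_v\|_v\le1$. Chebyshev's inequality gives $f_v(z)=\mathbb P(\mathrm{Poisson}(2v)\ge k)\ge1/2$. At every atom, $|f_v(\xi)|\le t^ke^{-v(|\xi|-1)^2}\le t^k$.

If $p$ has total variation at most $t^{-k}/4$, it follows that $\|p-\delta_z\|_v\ge1/4$ for all $v\ge2k$. By (8), $\|p-\delta_z\|^2\ge ck^{-\alpha/2}$. ∎

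**Proof of Corollary 1.** Apply Theorems 1 and 2 with their integer parameters equal to a large and a small multiple of $\epsilon^{-4/\alpha}$, respectively. These multiples affect only the constants in the exponents. Indeed, $\binom{d+ak}{ak}\le\binom{d+k}k^a$ for integers $a\ge1$, because a monomial of degree at most $ak$ is a product of $a$ monomials of degree at most $k$. The extra factor $\epsilon^{-2}\le k$ needed in Theorem 1 is also absorbed in the exponent. The bound on $m^+$ is part 1 of Theorem 3. ∎

### B.3 Zero-Shot Evaluation: Section 5

**Proof of Lemma 2.** Write $\Xi=\Xi_m$, $e=\eta^\pi_\Xi-\eta^\pi$ and $\varepsilon=\eta^\pi_\Xi-\mathcal T^\pi\eta^\pi_\Xi$. Both $e(x)$ and $\varepsilon(x)$ have mass zero. Moreover, $\varepsilon(x)\perp V_\Xi$ and $e=\varepsilon+\mathcal T^\pi e$. Proposition 1 with $\Phi_z=\delta_z$ and $\tau=1$ gives $\|e(x)\|\le C\sqrt H$, and hence $\|\varepsilon(x)\|\le C\sqrt H$.

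Let $\mu=N_{y,R}-N_{y,2R}$. By (1), the integral in the lemma equals $-2R^{-\alpha}\langle\mu,e(x)\rangle$. Along a trajectory from $x$, put
$$B_t(z)=(1-\gamma)\sum_{l<t}\gamma^lr(X_l)+\gamma^tz.$$
Since $\mathcal T^\pi$ contracts mass-zero measures, $e=\sum_{t\ge0}(\mathcal T^\pi)^t\varepsilon$. Using (1) and then orthogonality,
$$|\langle\mu,e(x)\rangle|=\Big|\sum_t\gamma^{t\alpha}\,\mathbb E\big\langle(B_t^{-1})_\#\mu,\varepsilon(X_t)\big\rangle\Big|\le C\sqrt H\sum_t\gamma^{t\alpha}\,\mathbb E\,\mathrm{dist}\big((B_t^{-1})_\#\mu,V_\Xi\big).\tag{9}$$
The expectations in (9) are over the trajectory only.

The measure $(B_t^{-1})_\#\mu$ is a difference of two Gaussians $N_{y',R'}$, with $R'\in\{R\gamma^{-t},2R\gamma^{-t}\}$ and $|y'|/R'\le(a+1)/R$. Approximate each by the measure $pN_{R'}$ whose Fourier transform is $e^{-R'^2s^2/2}\exp_n(i\omega\cdot y')$. Inequality (4) bounds the Taylor remainder. The Bargmann transform of $p$ is $\exp_n(\sqrt d\,\zeta\cdot y'/R')$, so (5) gives
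$$|p|_{d+1}^2=\sum_{l\le n}\frac{\big((d+1)d\,|y'|^2/R'^2\big)^l}{l!}\le3(d+1)^{2n}.$$
Consequently,
$$\mathrm{dist}(N_{y',R'},V_\Xi)\le CR'^{\alpha/2}\Big(\frac{2(a+1)}R\Big)^{n+1}+2(d+1)^nZ_{R',d+1}.$$
This bound does not depend on the MDP, the trajectory or $y$. By Lemma 3, and since $\alpha/4\le1/2$,
$$\mathbb EZ_{R',d+1}\le R'^{\alpha/2}\min\Big\{1,\sqrt{8(d+1)R'/m}\Big\}\le R'^{3\alpha/4}\big(8(d+1)/m\big)^{\alpha/4}.$$
Substitute these bounds in (9), multiply by $2R^{-\alpha}$, and use $\sum_t\gamma^{t\alpha/4}\le CH$. ∎

**Proof of Theorem 4.** Write $G=G^\pi(x)$ and $y=jw$, and put
$$Y=\frac{j^2-|G-y|^2}{2j}=w\cdot G-\frac{|G|^2}{2j}\in[-2,2].$$
Since $|Y-w\cdot G|\le1/(2j)$, it suffices to estimate the law of $Y$. Let $T_l$ be the Chebyshev polynomials. For $l\le j$,
$$T_l(Y/2)=P_l(|G-y|^2),\qquad P_l(u)=T_l\Big(\frac{j^2-u}{4j}\Big)=\sum_{n\le j}P_{l,n}u^n,\qquad|P_{l,n}|\le(3j)^j.$$

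*Step 1: expressing $P_l$ through $\chi$.* The standard formula for moments of the noncentral chi distribution states that $\psi(u)=\psi(0)\,{}_1F_1(-\alpha/2;\,d/2;\,-du/2)$. Hölder's inequality gives $\psi(0)\in[1/3,1]$, as for $\theta_1$ above. So $\chi(u)=\sum_n\chi_nu^n$ is entire, with
$$\chi_n=\psi(0)\,(1-2^{\alpha-2n})\binom{\alpha/2}n\prod_{i<n}(1+2i/d)^{-1}.$$
Uniformly in $d$, we have $|\chi_n|\le3$ for all $n$, and $|\chi_n|\ge j^{-Cj}$ for $n\le2j$.

Let $R^2\ge4(2j+1)(j+1)^2$, and set $P_{l,n}=0$ for $n>j$. Solve the Vandermonde system
$$\sum_{i=1}^{2j+1}c_{l,i}\,i^n=R^{2n}P_{l,n}/\chi_n,\qquad0\le n\le2j.$$
The entries of the inverse matrix are coefficients of Lagrange polynomials on the nodes $1,\dots,2j+1$, and are at most $(2j+2)!$ in absolute value. Hence $|c_{l,i}|\le j^{Cj}R^{2j}$.

The power series of $\sum_ic_{l,i}\chi(iu/R^2)$ agrees with $P_l$ through order $2j$. Summing the remaining terms, for $0\le u\le(j+1)^2$,
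$$\Big|\sum_ic_{l,i}\,\chi(iu/R^2)-P_l(u)\Big|\le j^{Cj}R^{-2j}.\tag{10}$$

*Step 2: estimating moments.* Define
$$\widehat M_l=\sum_ic_{l,i}\int\chi\big(i|z-y|^2/R^2\big)\,\eta^\pi_{\Xi_m}(x)(dz).$$
Let $\Delta$ be the supremum of $|\widehat M_l-\mathbb ET_l(Y/2)|$ over MDPs, states, $w$ and $l\le j$. Use Lemma 2, with $a=j$, $n=4j$ and radii $R/\sqrt i$, to replace $\eta^\pi_{\Xi_m}(x)$ by $\eta^\pi(x)$. Then integrate (10) against the probability measure $\eta^\pi(x)$. This gives
$$\mathbb E\Delta\le j^{Cj}H^{3/2}\Big(R^{-2j}+R^{2j}(d+1)^{4j+1}m^{-\alpha/4}\Big).$$
Choose $R^{2j}=j^{C'j}H^{3/2}$ with $C'$ sufficiently large. The assumed bound on $m$ then yields $\mathbb E\Delta\le j^{-2}$.

*Step 3: matching moments.* Let $\widehat\eta_w(x)$ minimize $\max_{l\le j}\big|\int T_l(t/2)\,p(dt)-\widehat M_l\big|$ over probability measures $p$ on the grid $j^{-4}\mathbb Z\cap[-2,2]$. Since $|T_l'|\le l^2$ on $[-1,1]$, rounding $Y$ to this grid achieves objective at most $\Delta+j^{-2}$. The Chebyshev moments of $\widehat\eta_w(x)$ are therefore within $2\Delta+j^{-2}$ of those of $Y$.

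By Jackson's theorem, every 1-Lipschitz function on $[-2,2]$ that vanishes at $0$ is uniformly within $C/j$ of a polynomial of degree at most $j$. That polynomial is bounded by $C$, so its Chebyshev coefficients are too. Kantorovich duality gives
$$W_1\big(\widehat\eta_w(x),\mathrm{Law}(Y)\big)\le C/j+Cj\,(2\Delta+j^{-2}).$$
Taking the supremum and the expectation proves the theorem. ∎

**Proof of Proposition 2.** Let $A=\{\pm n^{-1/2}\}^n\times\{0\}^{d-n}$. For a law $\mu$ on $A$, consider the MDP in which $x_0$ has cumulant zero and moves to an absorbing state $z\sim\mu$ with cumulant $z$. The return from $x_0$ is $\gamma z$.

The fixed point at the absorbing states does not depend on $\mu$. Since $\Pi$ is affine, its weights at $x_0$ have the form $\int a_\xi\,d\mu$, for fixed functions $(a_\xi)_{\xi\in\Xi}$ on $A$ that sum to $1$.

The $2^n$ functions $z\mapsto\exp(i\pi n\,w\cdot z/4)$, for $w\in A$, are orthonormal under the uniform law on $A$. As $|\Xi|\le2^{n-1}$, one of them has squared $L^2$-distance at least $1/2$ from the span of the $a_\xi$. Its real or imaginary part $\phi$ then has an orthogonal residual $h$ with $\|h\|_2\ge1/2$.

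The function $h$ has mean zero. Let $\mu_\pm$ be the probability measures proportional to its positive and negative parts. They give the same fixed point, because $h$ is orthogonal to every $a_\xi$. However,
$$\int\phi\,d(\mu_+-\mu_-)=2\|h\|_2^2/\|h\|_1\ge1.$$
Since $\phi$ is an $n$-Lipschitz function of $w\cdot z$, the claim follows. ∎

### B.4 TD-Learning: Section 6

**Proof of Proposition 3.** Let $e_t=\eta_t-\eta^\pi_\Xi$, and write $\|e\|_\mu^2=\sum_x\mu(x)\|e(x)\|^2$. An update adds $ag$ to $e_t(X)$, where
$$g=\Pi(b_{r(X)})_\#e_t(X')-e_t(X)+\varepsilon,\qquad\varepsilon=\Pi(b_{r(X)})_\#\eta^\pi_\Xi(X')-\eta^\pi_\Xi(X).$$
The fixed-point equation gives $\mathbb E[\varepsilon\mid X]=0$. Probability measures on $\mathbb B$ have norm at most $1$, and $\mathrm{Err}(\Xi)\le1$. Hence $\|\varepsilon\|\le4$ and $\|e_0(x)\|\le2$.

Condition on $e_t$. By stationarity, (1) and Cauchy–Schwarz,
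$$\mathbb E\langle e_t(X),g\rangle\le-(1-\beta)\|e_t\|_\mu^2,\qquad\mathbb E\|g\|^2\le8\|e_t\|_\mu^2+32.$$
Since $a\le(1-\beta)/8$,
$$\mathbb E\sum_x\|e_{t+1}(x)\|^2\le\mathbb E\sum_x\|e_t(x)\|^2-a(1-\beta)\,\mathbb E\|e_t\|_\mu^2+32a^2.$$
Summing over $t<T$ and using convexity,
$$\mathbb E\|\bar\eta-\eta^\pi_\Xi\|_\mu^2\le\frac{4|\mathcal X|}{a(1-\beta)T}+\frac{32a}{1-\beta}\le\epsilon^2.$$
Combining this with $\mathrm{Err}(\Xi)\le\epsilon$ proves the claim. ∎
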